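\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\begin{document}

\title{Overcoming saturation in constructive neural networks: the exact number of features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constructive feed-forward neural network (CFN) of Lin, Zeng and Zhang passes its $d$-dimensional input through one scalar feature, a partition-based distance, and then applies a univariate sigmoidal network. We ask how many such features are needed to exploit higher smoothness. Let $s=u+\beta$ with $u\ge1$ an integer and $0<\beta\le1$. We prove that $Q$ target-independent features, each followed by $n$ neurons with polynomially bounded outer weights or by a spline with $n$ pieces, can attain the optimal approximation order $n^{-s/d}$ if and only if $1+Qu\ge\binom{d+u}{d}$. Below this threshold a power of $n$ is lost, even if the features are arbitrary Borel functions that change with $n$. With one feature the best exponent is exactly $s/(1+(d-1)s)$, and every fixed number of features saturates. At the threshold we construct, in linear time, a network that attains the minimax learning rate for every input distribution.
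\end{abstract}

\begin{IEEEkeywords}
Constructive neural networks, saturation, Kolmogorov superposition, approximation rate, learning rate
\end{IEEEkeywords}

\section{Introduction}

A neural network is cheap to fit when its inner part is fixed in advance and only a univariate part depends on the target. CFN \cite{LZZ} is built this way, and so is Kolmogorov's superposition \cite{Kol}. For Lipschitz targets nothing is lost in the order of approximation, because one scalar can record the cell that contains the input. For smoother targets such constructions tend to saturate: their rates stop improving as the smoothness grows. This paper determines the price of removing saturation.

\subsection{Motivations}

CFN starts from well-separated centers $\xi_1,\dots,\xi_n$ in $\X=[0,1]^d$ and their Voronoi cells $A_1,\dots,A_n$. Its partition-based distance is
\begin{equation}\label{dist}
 \overline d(\xi_1,x)=\sum_{i<j}|\xi_{i+1}-\xi_i|+|x-\xi_j|,\qquad x\in A_j .
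\end{equation}
The estimator is a univariate sigmoidal network evaluated at (\ref{dist}). To address the saturation problem, which goes back to Chen \cite{Chen}, the residuals are refitted several times by networks of the same form.

Every iterate is still a function of (\ref{dist}), hence radial on each cell. Such a function cannot follow a linear target to an accuracy better than $n^{-1/d}$ (Proposition \ref{P:cfn}). So the obstacle lies in the feature and is not affected by the fitting method. One may try a better feature, or several of them. This leads to networks
\begin{equation}\label{model}
 \sum_{q=1}^Q g_q(\psi_q(x)),
\end{equation}
where the \emph{features} $\psi_q:\X\to\R$ do not depend on the target and each $g_q$ is a univariate network with $n$ neurons. Our question is: \emph{what is the smallest $Q$ for which (\ref{model}) approximates all $s$-smooth functions with order $n^{-s/d}$?}

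There are two natural guesses for $d\ge2$ and $s=u+\beta$. Kolmogorov's theorem suggests $2d+1$, whatever $s$ is. Writing local Taylor polynomials as sums of ridge functions suggests $\binom{d+u-1}{u}$. In general both are wrong. The answer is
\begin{equation}\label{Qstar}
 Q^*=Q^*(d,u):=\left\lceil\frac1u\left(\binom{d+u}{d}-1\right)\right\rceil .
\end{equation}

\subsection{Contributions}

First, we show that $Q^*$ features suffice. The radial term in (\ref{dist}) is replaced by fixed generic polynomials. We prove that the powers of generic polynomials are, up to any given order, as linearly independent as dimension allows. This gives a constructive network with the optimal approximation order and the minimax learning rate.

Second, we show that fewer features lose a power of $n$. No regularity is assumed of the features. They may interleave digits, fill space, or reuse one neuron in many distant cells, and the thresholds and inner weights of $g_q$ may be trained. This is the main difficulty, since a parameter count cannot distinguish $Q^*$ from $Q^*-1$.

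Third, we find the exact approximation exponent for one feature, the setting of CFN, and prove that every fixed $Q$ saturates.

\subsection{Outline}

Section \ref{S:con} gives the construction. Section \ref{S:th} states the results and relates them to earlier work. Section \ref{S:ex} contains examples, Section \ref{S:pf} the proofs, and Section \ref{S:end} some open questions.

\section{Construction of the Multi-feature CFN}\label{S:con}

The construction has three ingredients: partition-based features, localized neurons, and a small ridge regression in each cell. Throughout, $d\ge2$ and $s=u+\beta$ with $u\ge1$ an integer and $0<\beta\le1$. In this section $Q\ge Q^*$, and $\sigma$ satisfies Assumption \ref{A:sigma} below.

\subsection{Partition-based Features}

Fix polynomials $\phi_1,\dots,\phi_Q$ on $\R^d$ of degree at most $u$, vanishing at $0$, such that
\begin{equation}\label{span}
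 1\ \text{ and }\ \phi_q^i\ \ (1\le q\le Q,\ 1\le i\le u)\ \text{ span all polynomials modulo terms of degree}>u .
\end{equation}
By Lemma \ref{L:jet}, almost every choice of coefficients has this property.

Divide $\X$ into $k^d$ cubes $A_j$ of side $1/k$. These are the Voronoi cells of their centers $\xi_j$. For a large number $\Lambda$, define
\begin{equation}\label{feat}
 \psi_q(x)=\Lambda j+\phi_q(x-\xi_j),\qquad x\in A_j .
\end{equation}
As in (\ref{dist}), the first term identifies the cell and the second describes the position within it.

\subsection{Localized Neurons}

The vectors $(1,\sigma(b),\sigma'(b),\dots,\sigma^{(u)}(b))$, $b\in\R$, span $\R^{u+2}$. To see this, suppose $a+\sum_ia_i\sigma^{(i)}\equiv0$. Letting $b\to-\infty$ gives $a=0$. Differentiate and take Fourier transforms. Since $\widehat{\sigma'}$ is nonzero near the origin, all $a_i$ vanish.

We can therefore fix $b_0,\dots,b_{u+1}$ and functions $\omega_i(t)=\sum_l\gamma_{il}\sigma(t+b_l)$, $0\le i\le u$, with $\sum_l\gamma_{il}=0$ and
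\begin{equation}\label{omega}
 \omega_i(t)=t^i+O(|t|^{u+1})\quad(t\to0),\qquad |\omega_i(t)|\le \frac{C}{1+|t|}\quad(t\in\R).
\end{equation}
For a coefficient vector $a=(a_{jqi})$ put
\begin{equation}\label{net}
 F_a(x)=\sum_{q=1}^Q\sum_{j=1}^{k^d}\sum_{i=0}^u a_{jqi}\,\omega_i(\psi_q(x)-\Lambda j).
\end{equation}
This has the form (\ref{model}) with $(u+2)k^d$ neurons per feature.

\subsection{Outer Weights}

Let $v(z)=(\omega_i(\phi_q(z)))_{q,i}\in\R^{Q(u+1)}$. Given samples $(x_l,y_l)_{l=1}^m$, write $v_l=v(x_l-\xi_j)$ when $x_l\in A_j$. The block of weights belonging to $A_j$ is
\begin{equation}\label{ridge}
 \hat a_j=\Big(\mathrm{Id}+\sum_{x_l\in A_j}v_lv_l^T\Big)^{-1}\sum_{x_l\in A_j}y_lv_l .
\end{equation}

\subsection{Summary of the Algorithm}

\begin{algorithm}[H]\caption{Multi-feature CFN}\label{alg}
\begin{algorithmic}
\STATE {\bf Step 1 (Initialization)}: Fix $\phi_q$ and $\omega_i$ as in (\ref{span}) and (\ref{omega}). Set $k=\lceil m^{1/(2s+d)}\rceil$ and $\Lambda=m^2$.
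\STATE {\bf Step 2 (Features)}: Form the cubes $A_j$ and the features (\ref{feat}).
\STATE {\bf Step 3 (Local fitting)}: Compute (\ref{ridge}) for each cell.
\STATE {\bf Step 4 (Output)}: Return the network $F_{\hat a}$ in (\ref{net}).
\end{algorithmic}
\end{algorithm}

A sample is assigned to its cell by rounding, and each system (\ref{ridge}) has fixed size. For fixed $d$, $s$ and $Q$, the algorithm takes $O(m)$ arithmetic operations.

\section{Theoretical Behavior}\label{S:th}

\subsection{Assumptions and Main Results}

Let $\mathcal F^s$ be the set of functions on $\X$ whose partial derivatives of order at most $u$ are bounded by $1$, and whose derivatives of order $u$ are $\beta$-H\"older with constant $1$. We write $|E|$ for Lebesgue measure and $\|\cdot\|_p$ for the norm of $L^p(\X)$. For a class $\mathcal A$ of functions, put
$$
 e_p(\mathcal A)=\sup_{f\in\mathcal F^s}\inf_{g\in\mathcal A}\|f-g\|_p .
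$$
The benchmark is $n^{-s/d}$, the order of the linear and nonlinear $n$-widths of $\mathcal F^s$ \cite{DHM}.

\begin{assumption}\label{A:sigma}
$\sigma\in C^\infty(\R)$ has limits $0$ at $-\infty$ and $1$ at $+\infty$, and $|\sigma^{(i)}(t)|\le C_i(1+|t|)^{-i-1}$ for all $i\ge1$.
\end{assumption}

The logistic, hyperbolic tangent, arctangent and Gompertz activations considered in \cite{LZZ} all qualify. Some restriction on $\sigma$ is needed for lower bounds, in view of \cite{MP}.

Let $\Psi=(\psi_1,\dots,\psi_Q)$ be any real Borel functions on $\X$. We consider two classes. For $B\ge1$,
$$
 \mathcal N_{n,B}(\Psi)=\Big\{\sum_{q=1}^Q\sum_{j=1}^n c_{qj}\,\sigma(w_{qj}\psi_q+b_{qj}):\ |c_{qj}|\le n^B,\ w_{qj},b_{qj}\in\R\Big\}.
$$
The class $\mathcal S_{n,D}(\Psi)$ consists of the sums (\ref{model}) in which each $g_q$ is a polynomial of degree at most $D$ on each member of some partition of $\R$ into at most $n$ intervals. Single points count as intervals. The knots are free, the coefficients are unrestricted, and continuity is not required. Thus ReLU outer networks with arbitrary weights are covered.

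Constants $c,C>0$ may depend on $d,s,Q,B,D,\sigma$, on the fixed $\phi_q$ and $\omega_i$, and on the numbers $M,\delta$ below. They never depend on $n$, $m$, $\Psi$ or the data distribution.

\begin{theorem}\label{T:main}
Let $\mathcal A_n$ be either $\mathcal N_{n,B}$ with $B\ge1$ or $\mathcal S_{n,D}$ with $D\ge u$.

(i) If $Q\ge Q^*$, then for every $n$ there is $\Psi$ with $e_\infty(\mathcal A_n(\Psi))\le Cn^{-s/d}$.

(ii) If $Q<Q^*$, then for every $n$ and every $\Psi$,
$$
 e_1(\mathcal A_n(\Psi))\ge c\,n^{-s/d+\eta},\qquad \eta=\frac{\beta}{8d}\Big(\frac{\beta}{6duQ}\Big)^{Q}.
$$
\end{theorem}

The next result gives the exact exponent for one feature, and shows that no fixed number of features avoids saturation.

\begin{theorem}\label{T:one}
(i) Let $Q=1$, $D\ge u$ and $1\le p\le\infty$. Then
$$
 \inf_{\psi}e_p(\mathcal S_{n,D}(\psi))\asymp n^{-s/(1+(d-1)s)} .
$$

(ii) For any $Q$, let $r$ be the least positive integer with $1+Qr<\binom{d+r}{d}$. For every $n$ and $\Psi$, some monomial of degree at most $r$ has $L^1$ distance at least $cn^{-Qr}$ from $\mathcal S_{n,D}(\Psi)$.

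The same bounds hold for $\mathcal N_{n,B}$, with the lower bounds multiplied by $n^{-\delta}$ for any fixed $\delta>0$.
\end{theorem}

For learning, let $(x_l,y_l)_{l=1}^m$ be drawn independently from a distribution $\rho$ on $\X\times[-M,M]$, where $M\ge1$. Let $f_\rho(x)=\E[y|x]$, and let $\|\cdot\|_\rho$ be the $L^2$ norm of the input distribution. The minimax rate for $f_\rho\in\mathcal F^s$ is $m^{-2s/(2s+d)}$ \cite{GKKW}.

\begin{theorem}\label{T:learn}
(i) If $Q\ge Q^*$, the output of Algorithm \ref{alg} has $n\asymp m^{d/(2s+d)}$ neurons per feature and outer weights of size $O(\sqrt m)$. For every $\rho$ with $f_\rho\in\mathcal F^s$,
$$
 \E\|F_{\hat a}-f_\rho\|_\rho^2\le Cm^{-2s/(2s+d)} .
$$

(ii) Let $Q<Q^*$ and $n=O(m^{d/(2s+d)})$, and let $\Psi$ be chosen before the data are seen. Every estimator with values in $\mathcal N_{n,B}(\Psi)$ has worst-case risk at least of order $m^{-(2s-2d\eta)/(2s+d)}$, even for uniform inputs without noise.
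\end{theorem}

\subsection{Remarks and Comparisons}

We begin with CFN itself. Write $x=(x^{(1)},\dots,x^{(d)})$.

\begin{proposition}\label{P:cfn}
Suppose the centers in (\ref{dist}) are at mutual distance at least $2c_0n^{-1/d}$. There is $c=c(c_0,d)>0$ such that, for all large $n$ and all Borel $g$, $\|g(\overline d(\xi_1,\cdot))-x^{(1)}\|_2\ge cn^{-1/d}$.
\end{proposition}

\begin{IEEEproof}
The open balls of radius $t=c_0n^{-1/d}$ about the centers are disjoint. All but $O(t^{1-d})=o(n)$ of them lie in $\X$, and hence in their own cells. On such a ball, $g(\overline d(\xi_1,\cdot))$ is even about $\xi_j$. The squared error there is at least the squared norm of the odd part $x^{(1)}-\xi_j^{(1)}$, which is of order $t^{d+2}$. Sum over the balls.
\end{IEEEproof}

With $n\sim m^{d/(2s+d)}$, the risk of CFN for this target and uniform inputs is thus at least $cm^{-2/(2s+d)}$, after any number of iterations. So the upper bound in Theorem 1 of the arXiv version of \cite{LZZ} does not hold for $s>1$. Theorem \ref{T:learn} recovers the intended rate at the intended size. It also shows that no other single distance could do so when $d\ge2$.

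The closest approximation result is due to Schmidt-Hieber \cite{SH}. He obtains the optimal order for $s\le1$ with one inner function, and observes that his representation does not transfer higher smoothness. Theorem \ref{T:one} shows exactly how much can be gained for $s>1$ over all single inner functions, and Theorem \ref{T:main} shows how many are needed for the full gain. The rates of Lai and Shen \cite{LS} assume regularity of Kolmogorov's outer function. Those of Song et al.\ \cite{Song} concern $s\le1$ and let the number of terms grow. The number of directions also grows in Mhaskar's optimal shallow networks \cite{Mh}.

On the negative side, Vitushkin and Henkin \cite{VH} limit superpositions with \emph{smooth} inner functions. Recent lower bounds for spline Kolmogorov--Arnold networks \cite{Ni} rest on parameter counts and VC dimension. We know of no earlier result that identifies a threshold in $Q$ for higher-order rates.

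Condition (\ref{span}) belongs to web geometry, where linear relations among the truncated powers $\phi_q^i$ are called formal abelian relations. Cavalier and Lehmann \cite{CL} give (\ref{span}) for generic webs with $Q\ge\binom{d+u-1}{u}$. For smaller $Q$, Dufour and Lehmann \cite{DL} record the dimension count as an inequality. Lemma \ref{L:jet} shows that it is generically an equality.

Several ideas in the proofs are borrowed. The perturbation step in Lemma \ref{L:jet} is that of Flanders \cite{Fl}. Lemma \ref{L:local} uses a derivative estimate in the style of Yomdin \cite{YC}. The random retention of spline pieces adapts cell sampling from data structure lower bounds \cite{PTW,La}. The analysis of (\ref{ridge}) follows the exchangeability argument of Mourtada and Rosasco \cite{MR}. The learning rate itself is classical; the new point in Theorem \ref{T:learn} is the number of features.

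\section{Examples}\label{S:ex}

Table \ref{tab} compares $Q^*$ with the number of ridge directions needed to span all polynomials of degree $u$.

\begin{table}[h]\centering
\caption{$Q^*(d,u)$, with $\binom{d+u-1}{u}$ in parentheses}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}\hline
 & $1<s\le2$ & $2<s\le3$ & $3<s\le4$ & $4<s\le5$ & $5<s\le6$\\\hline
$d=2$ & 2 (2) & 3 (3) & 3 (4) & 4 (5) & 4 (6)\\\hline
$d=3$ & 3 (3) & 5 (6) & 7 (10) & 9 (15) & 11 (21)\\\hline
$d=5$ & 5 (5) & 10 (15) & 19 (35) & 32 (70) & 51 (126)\\\hline
$d=10$ & 10 (10) & 33 (55) & 95 (220) & 250 (715) & 601 (2002)\\\hline
\end{tabular}
\end{table}

The first saving occurs for $d=2$, $u=3$. In coordinates $(x,y)$, take $\phi_1=x$, $\phi_2=y$ and $\phi_3=x+y+x^2y$. Modulo terms of degree four and higher,
$$
 2xy=\phi_3^2-\phi_1^2-\phi_2^2,\qquad x^2y=\phi_3-\phi_1-\phi_2,\qquad 3xy^2=\phi_3^3-\phi_1^3-\phi_2^3-3x^2y .
$$
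So (\ref{span}) holds, which is impossible with three linear forms.

Kolmogorov's number $2d+1$ of features gives the optimal order exactly for $s\le8$ when $d=2$, for $s\le4$ when $d=3$, and for $s\le3$ when $d=4,5$. In every dimension $d\ge6$ it does so only for $s\le2$.

Finally, let $d=s=2$. The distance (\ref{dist}) gives at best $n^{-1/2}$, the best single feature gives $n^{-2/3}$, and two features give $n^{-1}$.

\section{Proofs}\label{S:pf}

The classes increase with $n$, so it suffices to prove the bounds for large $n$. We prove the upper bounds first, then the lower bounds for splines, and finally transfer the latter to sigmoidal networks.

\subsection{Powers of Generic Polynomials}

Work with polynomials modulo terms of degree greater than $u$. Let $\mathfrak m$ be the ideal of those vanishing at $0$, so that $\dim\mathfrak m=\binom{d+u}{d}-1$.

\begin{lemma}\label{L:jet}
For all $\phi\in\mathfrak m^Q$ outside a proper algebraic subset, the map
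$$
 T_\phi:\R^{Qu}\to\mathfrak m,\qquad T_\phi a=\sum_{q=1}^Q\sum_{i=1}^ua_{qi}\phi_q^i,
$$
is injective or surjective. In particular, (\ref{span}) holds for such $\phi$ if $Q\ge Q^*$.
\end{lemma}

\begin{IEEEproof}
Let $\ell_q$ be the linear part of $\phi_q$, and $H_i$ the space of homogeneous polynomials of degree $i$. The $i$th powers of linear forms span $H_i$. Hence, outside a proper algebraic subset:
\begin{itemize}
\item[(a)] $T_\phi$ has the largest rank attained on $\mathfrak m^Q$;
\item[(b)] for $1\le i\le u$, any $\min(Q,\dim H_i)$ of the forms $\ell_q^i$ are independent.
\end{itemize}
Fix such a $\phi$, let $W$ be the range of $T_\phi$, and suppose $T_\phi a=0$ with $a\ne0$.

Let $k$ be the least index for which $J=\{q:a_{qk}\ne0\}$ is nonempty. The terms of degree $k$ give $\sum_{q\in J}a_{qk}\ell_q^k=0$. By (b), $|J|>\dim H_k$. By (b) again, $\{\ell_q^i:q\in J\}$ spans $H_i$ for $0\le i\le k$. Since $\phi_q^i\in W$, we get $H_i\subset W+\mathfrak m^{i+1}$ for $1\le i\le k$.

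Now take $q\in J$ and $\chi\in\mathfrak m$. Let $\phi(t)$ be $\phi$ with $\phi_q$ replaced by $\phi_q+t\chi$. Then
$$
 T_{\phi(t)}a=tz+O(t^2),\qquad z=\chi\sum_{i\ge k}i\,a_{qi}\phi_q^{i-1}.
$$
We claim that $z\in W$. Choose vectors $a^{(l)}$ whose images under $T_\phi$ form a basis of $W$. If $z\notin W$, the vectors $T_{\phi(t)}a^{(l)}$ and $t^{-1}T_{\phi(t)}a$ are independent for small $t\ne0$, contradicting (a).

For $i\ge k$ and $\chi\in H_{i-k+1}$, we have $z\equiv ka_{qk}\chi\ell_q^{k-1}$ modulo $\mathfrak m^{i+1}$. The forms $\ell_q^{k-1}$, $q\in J$, span $H_{k-1}$, so these products span $H_i$. Thus $H_i\subset W+\mathfrak m^{i+1}$ for all $1\le i\le u$. Descending induction on $i$ gives $W=\mathfrak m$.
\end{IEEEproof}

\subsection{Bounding the Approximation Error}

Let $Q\ge Q^*$ and $f\in\mathcal F^s$. Apply (\ref{span}) to the Taylor polynomial of $f$ at $\xi_j$. Since $s\le u+1$, there are coefficient vectors $a_j^*$ with $|a_j^*|\le C$ such that
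\begin{equation}\label{loc}
 \Big|f(x)-\sum_{q,i}a^*_{jqi}\phi_q(x-\xi_j)^i\Big|\le Ck^{-s},\qquad
 |f(x)-a_j^*\cdot v(x-\xi_j)|\le Ck^{-s}\qquad(x\in A_j).
\end{equation}
The second bound follows from the first and (\ref{omega}). The decay in (\ref{omega}) also gives, for every $a$,
\begin{equation}\label{tail}
 |F_a(x)-a_j\cdot v(x-\xi_j)|\le Ck^d\Lambda^{-1}\max_l|a_l|\qquad(x\in A_j).
\end{equation}

Take the largest $k$ with $(u+2)k^d\le n$, and take $\Lambda\ge k^{d+s}$ so large that the ranges of $\psi_q$ on different cells lie in disjoint intervals. The first bound in (\ref{loc}) proves Theorem \ref{T:main}(i) for splines. The second bound and (\ref{tail}) prove it for networks, with bounded outer weights.

For the upper bound in Theorem \ref{T:one}(i), use boxes $A_j$ of side $1/k$ in the first direction and $1/\lceil k^s\rceil$ in the others. Put $\psi(x)=\Lambda j+x^{(1)}-\xi_j^{(1)}$ on $A_j$. Since $f$ is Lipschitz, it is within $Ck^{-s}$ on $A_j$ of its univariate Taylor polynomial in $x^{(1)}-\xi_j^{(1)}$. There are $O(k^{1+(d-1)s})$ boxes. For large $\Lambda$ the preceding argument gives the order $n^{-s/(1+(d-1)s)}$ for both classes.

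\subsection{Bounding the Learning Error}

For $x\in A_j$, let $V(x)\in\R^{Q(u+1)k^d}$ have $j$th block $v(x-\xi_j)$ and all other blocks zero. Then $|V|\le C$. By (\ref{loc}), $f_\rho=a^*\cdot V+e$ with $\|e\|_\infty\le Ck^{-s}$ and $|a^*|^2\le Ck^d$.

Let $x_0$ be an independent test input. Put $V_l=V(x_l)$, $e_l=e(x_l)$, $\varepsilon_l=y_l-f_\rho(x_l)$, and
$$
 G=\mathrm{Id}+\sum_{l=1}^mV_lV_l^T,\qquad H=G+V_0V_0^T,\qquad z=\sum_{l=0}^me_lV_l-a^* .
$$
We have $\hat a=G^{-1}\sum_{l\ge1}y_lV_l$ and $G^{-1}V_0=(1+V_0^TG^{-1}V_0)H^{-1}V_0$. Therefore
$$
 |V_0\cdot(\hat a-a^*)|\le C\Big|V_0^TH^{-1}z-e_0V_0^TH^{-1}V_0+\sum_{l=1}^m\varepsilon_lV_0^TH^{-1}V_l\Big| .
$$

Both $H$ and $z$ are symmetric in $x_0,\dots,x_m$. Also $H=AA^T$ and $z=A(e_0,\dots,e_m,-a^*)$ for the matrix $A=[V_0,\dots,V_m,\mathrm{Id}]$. Hence
$$
 \E(V_0^TH^{-1}z)^2\le\frac{\E\,z^TH^{-1}z}{m+1}\le\|e\|_\infty^2+\frac{|a^*|^2}{m+1}.
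$$
The second term is at most $\|e\|_\infty$ in absolute value. Given the inputs, the third term has mean zero and variance at most $M^2V_0^TH^{-1}V_0$. By symmetry, $\E\,V_0^TH^{-1}V_0\le Q(u+1)k^d/(m+1)$. Altogether,
$$
 \E\|\hat a\cdot V-f_\rho\|_\rho^2\le C(k^{-2s}+k^d/m)\le Cm^{-2s/(2s+d)} .
$$

The vector $\hat a$ minimizes $|a|^2+\sum_l(y_l-a\cdot V_l)^2$. Comparison with $a=0$ gives $|\hat a|\le M\sqrt m$. By (\ref{tail}), $\|F_{\hat a}-\hat a\cdot V\|_\infty\le Cm^{-1/2}$. This proves Theorem \ref{T:learn}(i).

\subsection{A Local Obstruction}

For smooth features, the Taylor polynomials of degree $r$ of the sums (\ref{model}) at a point form a space of dimension at most $1+Qr$. The next lemma extracts a quantitative obstruction from this count for arbitrary features. Note that $\mathcal S_{1,D}(\Psi)$ is a linear space of dimension at most $1+QD$.

We use three standard facts about semialgebraic sets \cite[Chs.~3, 6, 7]{vdD}. A semialgebraic relation has a semialgebraic selection. A semialgebraic map is $C^r$ on an open subset of its domain whose complement in the domain is null. The fibers of a semialgebraic family have a uniformly bounded number of connected components.

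\begin{lemma}\label{L:local}
Suppose $1+Qr<\binom{d+r}{d}$. There is $c_1=c_1(d,r,Q,D)>0$ such that, for every $\Psi$, every $E\subset\X$ with $|E|\ge\theta>0$, and all $g_\alpha\in\mathcal S_{1,D}(\Psi)$,
$$
 \max_{|\alpha|\le r}\ \sup_{x\in E}|x^\alpha-g_\alpha(x)|>c_1\theta^r .
$$
\end{lemma}

\begin{IEEEproof}
Write $g_\alpha=\sum_qp_{\alpha q}(\psi_q)$, and suppose all the errors on $E$ are at most $\epsilon>0$. Then $E$ is contained in
$$
 \Omega=\Big\{x\in\X:\ \exists\,t\in\R^Q\ \text{ with }\ \Big|x^\alpha-\sum_qp_{\alpha q}(t_q)\Big|\le\epsilon\ \text{ for all }|\alpha|\le r\Big\}.
$$
This set does not involve $\Psi$. Select $t=t(x)$ on $\Omega$, semialgebraically in $x$, $\epsilon$ and the coefficients of the $p_{\alpha q}$. Let $U$ be the set of interior points of $\Omega$ near which $t(\cdot)$ is $C^r$. Then $|U|\ge\theta$. On $U$ put $e_\alpha(x)=x^\alpha-\sum_qp_{\alpha q}(t_q(x))$.

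For $R\ge1$, $|\gamma|<r$ and $1\le i\le d$, consider
$$
 \{x\in U:\ |\partial^\gamma e_\alpha(x)|\le\epsilon R^{|\gamma|},\ \ |\partial_i\partial^\gamma e_\alpha(x)|>\epsilon R^{|\gamma|+1}\}.
$$
These sets belong to a semialgebraic family that depends only on $d,r,Q,D$. Each therefore meets any line parallel to the $i$th axis in a bounded number of intervals. By the mean value theorem, each interval has length at most $2/R$. By Fubini's theorem, the union of all these sets has measure at most $C/R$, with $C\ge1$.

Take $R=2C/\theta$ and a point $x_0\in U$ outside the union. By induction on $|\gamma|$, we have $|\partial^\gamma e_\alpha(x_0)|\le\epsilon R^r$ for all $|\alpha|,|\gamma|\le r$.

The square matrix $(\partial^\gamma x^\alpha)(x_0)$ is triangular with a fixed nonzero diagonal, so its inverse is bounded uniformly on $\X$. The corresponding matrix for the functions $\sum_qp_{\alpha q}(t_q(x))$ is singular. Indeed, their Taylor polynomials at $x_0$ lie in the span of those of $1$ and $(t_q(x)-t_q(x_0))^i$, $1\le i\le r$, and $1+Qr<\binom{d+r}{d}$. The two matrices differ entrywise by at most $\epsilon R^r$. Hence $\epsilon R^r\ge c$, which proves the lemma.
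\end{IEEEproof}

The obstruction can be detected on a bounded number of random points. We use the following facts from VC theory \cite[Chs.~12, 13]{DGL}. The sets $\{w>0\}$, with $w$ in a linear space of dimension $l$, have VC dimension at most $l$, and so induce at most $\sum_{i\le l}\binom Ni$ subsets of $N$ points. Boolean combinations of boundedly many such sets have bounded VC dimension. For classes of bounded VC dimension, empirical frequencies converge uniformly, at a speed independent of the distribution.

\begin{lemma}\label{L:sample}
Suppose $Q<Q^*$. There are $K$ and $c_2>0$, depending only on $d,u,Q,D$, with the following property. Let $E$ be a Borel subset of a cube $z+[0,h]^d\subset\X$ with $|E|\ge\theta h^d>0$. Let $x_1,\dots,x_K$ be independent and uniform on $E$. With probability at least $0.99$ there is a functional $\nu(g)=\sum_ia_ig(x_i)$ such that
$$
 \sum_i|a_i|=1,\qquad \nu=0\ \text{ on }\ \mathcal S_{1,D}(\Psi),\qquad \max_{|\alpha|\le u}\Big|\nu\Big(\Big(\frac{\cdot-z}{h}\Big)^\alpha\Big)\Big|\ge c_2\theta^u .
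$$
\end{lemma}

\begin{IEEEproof}
Rescale the cube to $\X$ and put $\epsilon=c_1(\theta/2)^u$. Consider the sets
$$
 \{x\in E:\ |x^\alpha-g_\alpha(x)|\le\epsilon\ \text{ for all }|\alpha|\le u\},\qquad g_\alpha\in\mathcal S_{1,D}(\Psi).
$$
By Lemma \ref{L:local}, each has measure less than $|E|/2$. Their VC dimension is bounded in terms of $d,u,Q,D$. So for large $K$, with probability at least $0.99$, none of them contains all the $x_i$. In that case some monomial has distance greater than $\epsilon$ from $\mathcal S_{1,D}(\Psi)$ in the maximum norm on the sample. Duality between $\ell^\infty$ and $\ell^1$ gives $\nu$.
\end{IEEEproof}

The $a_i$ can be selected semialgebraically in $(x_i,\Psi(x_i))_{i\le K}$, so $\nu$ is a measurable function of the sample.

\subsection{The Lower Bound for Splines}\label{S:lb}

We first remove the dependence of the knots on the target. This step applies to any $Q$. Let $\epsilon>e_1(\mathcal S_{n,D}(\Psi))$, and let $\Gamma$ be a large integer constant.

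For each $q$, cut $\R$ at the $(\Gamma n)$-quantiles of the distribution of $\psi_q$ under Lebesgue measure. This gives at most $2\Gamma n$ intervals. Each is a single point or has mass at most $1/(\Gamma n)$. Their preimages in $\X$ are the \emph{pieces} of $\psi_q$.

For $f\in\mathcal F^s$, fix $g_f=\sum_qg_{f,q}(\psi_q)\in\mathcal S_{n,D}(\Psi)$ with $\|f-g_f\|_1\le\epsilon$. Call a piece of $\psi_q$ \emph{exceptional} if $g_{f,q}$ is not a polynomial of degree at most $D$ on the corresponding interval. Each feature has fewer than $n$ exceptional pieces, and none comes from a single point. Let $Z_f$ be the union of all exceptional pieces and the set $\{|f-g_f|>\Gamma\epsilon\}$. Then
\begin{equation}\label{Z}
 |Z_f|\le(Q+1)/\Gamma .
\end{equation}

Now let $Q<Q^*$. We prove that, for every $D$,
\begin{equation}\label{goal}
 \epsilon\ge c\,n^{-s/d+2\eta}.
\end{equation}
The plan is to divide the features into two groups. Those in the first group have few pieces in a typical cell, and Lemma \ref{L:sample} annihilates them. Those in the second group have many, so a small random fraction of their pieces already suffices to apply that lemma. This fraction has too few parameters to fit a random target. Constants are chosen in the order $K$, $\Gamma$, $p_0$, and then $n$ is taken large.

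\emph{Step 1: dividing the features.} Let $h$ be the power of $2$ with $h^{-d}\le n<2^dh^{-d}$. Call the dyadic cubes of side $h$ \emph{cells}. Put
$$
 \kappa=\frac{6duQ}{\beta},\qquad L_\ell=h^{-\kappa^{\ell-Q}/2},\qquad\theta_\ell=L_\ell^{-\beta/(2u)}\qquad(0\le\ell\le Q+1).
$$
Then $\theta_{\ell+1}=L_\ell^{-3dQ}$, so $\theta_{\ell+1}/\theta_\ell\le L_\ell^{-2dQ-1}$.

For $S\subset\{1,\dots,Q\}$, an $S$-\emph{atom} is the intersection of a cell with one piece of each $\psi_q$, $q\in S$. For each $x$, choose $S(x)$ of largest cardinality such that the $S(x)$-atom containing $x$ has measure at least $\theta_{|S(x)|}h^d$. Ties are broken in a fixed order, and the empty set always qualifies. Fix $S$ such that $G_0=\{x:S(x)=S\}$ has measure at least $2^{-Q}$. Put $\ell=|S|$ and $\tau=2^{-Q-1}$.

A \emph{cluster} is a nonempty set $G_0\cap E$, where $E$ is an $S$-atom and $|G_0\cap E|\ge\tau|E|$. The union $G$ of the clusters has $|G|\ge\tau$. Every cluster $Y$ lies in one cell, and in one piece of $\psi_q$ for each $q\in S$. By the maximality of $S(x)$, it meets any piece $P$ of a feature $\psi_q$, $q\notin S$, in measure less than $\theta_{\ell+1}h^d$. Hence
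\begin{equation}\label{cluster}
 |Y|\ge\tau\theta_\ell h^d,\qquad |Y\cap P|\le\tau^{-1}L_\ell^{-2dQ-1}|Y| .
\end{equation}

\emph{Step 2: a random target.} Let $L$ be the power of $2$ in $(L_\ell/2,L_\ell]$, and put $H=Lh\le h^{1/2}$. At least a fraction $\tau/2$ of the dyadic cubes $I$ of side $H$ satisfy $|G\cap I|\ge\tau H^d/2$. Among them take those in the most frequent parity class of the grid, and call these \emph{blocks}. Their number satisfies
\begin{equation}\label{N}
 N\ge2^{-d-1}\tau H^{-d},
\end{equation}
and their concentric doubles have disjoint interiors. Both $L$ and $N$ tend to infinity with $n$, uniformly in $\Psi$.

Let $z_I$ be the lowest corner of $I$. Fix a smooth $\chi$ that equals $1$ on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. Define
$$
 f(x)=c_3H^s\sum_I\chi\Big(\frac{x-z_I}H\Big)\sum_{|\alpha|\le u}\zeta_{I\alpha}\Big(\frac{x-z_I}H\Big)^\alpha ,
$$
where the $\zeta_{I\alpha}$ are independent and uniform on $\{\pm1,\pm3,\dots,\pm99\}$. For a small constant $c_3$, we always have $f\in\mathcal F^s$.

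\emph{Step 3: sampling.} All choices in this step are independent of $f$. Retain each piece of each $\psi_q$, $q\notin S$, independently with probability $p=p_0L^{-d}$. Call a point \emph{retained} if its pieces for all $q\notin S$ are retained.

In each block $I$, choose a cluster $Y_I\subset I$ with probability proportional to its measure. Draw $T=\lceil1000Kp^{-Q}\rceil$ independent uniform points in $Y_I$, and keep the first $K$ that are retained. If there are fewer than $K$, the sampling in $I$ fails.

We claim that, given $Y_I$, the outcome is within total variation distance $0.02$ of $K$ independent uniform points in $Y_I$. By (\ref{cluster}), the probability that two of the $T$ points share a piece of some $\psi_q$, $q\notin S$, is at most
$$
 QT^2\tau^{-1}L^{-2dQ-1}=O(1/L)\le0.01 .
$$
Given points with no shared piece, their retention indicators are independent with mean $p^{Q-\ell}$. So, up to an error of $0.01$, we may take the indicators to be independent of each other and of the points. In that model the expected number of retained points is at least $1000K$. By Chebyshev's inequality, failure has probability at most $0.01$. Given success, the kept points are independent and uniform. This proves the claim.

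Let $\nu_I$ be a functional on the kept points as in Lemma \ref{L:sample}, with $\theta=\tau\theta_\ell$. Put $\nu_I=0$ if the sampling fails or no such functional exists. Then $\nu_I\ne0$ with probability at least $0.97$.

\emph{Step 4: most blocks detect the target.} Suppose $\nu_I\ne0$, and let $z$ be the lowest corner of the cell containing $Y_I$. For $|\alpha|\le u$, expand $((x-z)/h)^\alpha$ in the monomials $((x-z_I)/H)^\gamma$. The absolute values of the coefficients sum to at most $(2L)^u$. So in the linear form $\nu_I(f)$, some $\zeta_{I\gamma}$ has a coefficient of absolute value at least
$$
 \Delta:=c_2c_3H^s\Big(\frac{\tau\theta_\ell}{2L}\Big)^u .
$$
Given the other variables, at most one of its $100$ values makes $|\nu_I(f)|<\Delta$. Hence $|\nu_I(f)|\ge\Delta$ with probability at least $0.96$.

A uniform point of the random cluster $Y_I$ is uniform on $G\cap I$. By Step 3, given $f$, the kept points meet $Z_f$ with probability at most $0.02+2K|Z_f\cap I|/(\tau H^d)$. By (\ref{Z}) and (\ref{N}), the average of this bound over the blocks is at most $0.03$ when $\Gamma$ is large.

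Call $I$ \emph{good} if $|\nu_I(f)|\ge\Delta$ and its kept points avoid $Z_f$. We have shown that
\begin{equation}\label{good}
 \E\,\#\{\text{good blocks}\}\ge0.9N .
\end{equation}

\emph{Step 5: the retained pieces cannot fit the target.} Let $W$ be the span of the functions $\mathbf 1_P\psi_q^i$, where $q\notin S$, $P$ is a retained piece of $\psi_q$, and $0\le i\le D$. By (\ref{N}),
$$
 \E\dim W\le2\Gamma nQ(D+1)p\le Cp_0N .
$$
Choose $p_0$ so small that $\dim W\le N/100$ with probability at least $0.99$.

Let $w_f\in W$ be the sum of $\mathbf 1_P\,g_{f,q}(\psi_q)$ over $q\notin S$ and over the retained, nonexceptional pieces $P$ of $\psi_q$. At the kept points of a good block,
$$
 g_f-w_f=\sum_{q\in S}g_{f,q}(\psi_q).
$$
For each $q\in S$ these points lie in a single nonexceptional piece. So the right side agrees on them with an element of $\mathcal S_{1,D}(\Psi)$, which $\nu_I$ annihilates. It follows that
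$$
 |\nu_I(f)-\nu_I(w_f)|=|\nu_I(f-g_f)|\le\Gamma\epsilon .
$$

Suppose $\Gamma\epsilon<\Delta$. Then $\nu_I(f)\nu_I(w_f)>0$ for every good block. Condition on the sampling, and assume $\dim W\le N/100$. As $w$ ranges over $W$, the number of different sets $\{I:\nu_I(w)>0\}$ is at most
$$
 \sum_{i\le N/100}\binom Ni\le(100e)^{N/100}\le e^{N/16}.
$$
The variables $\nu_I(f)$ are conditionally independent and symmetric. By Hoeffding's inequality, they agree strictly with a fixed sign pattern in at least $3N/4$ places with probability at most $e^{-N/8}$. A union bound gives
$$
 \E\,\#\{\text{good blocks}\}\le(0.75+0.01+e^{-N/16})N .
$$
For large $n$ this contradicts (\ref{good}). Therefore
$$
 \epsilon\ge\Delta/\Gamma\ge c\,h^sL_\ell^{\beta}\theta_\ell^u=c\,h^sL_\ell^{\beta/2}\ge c\,h^{s-\beta\kappa^{-Q}/4}.
$$
This is (\ref{goal}), and it proves Theorem \ref{T:main}(ii) for splines.

\subsection{One Feature, and Saturation}

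We prove the lower bound in Theorem \ref{T:one}(i). Let $Q=1$, and use the pieces and the sets $Z_f$ from the beginning of Section \ref{S:lb}. Put $K=D+2$ and $t=\Gamma\epsilon$. Choose $\Gamma$ so that $2dK/\Gamma\le1/4$ and $3K/\Gamma<2^{-K-1}$.

The coordinate functions belong to $\mathcal F^s$. Let $Z$ be the union of their sets $Z_f$, so that $|Z|\le2d/\Gamma$. For each piece $P$, the set $P\setminus Z$ lies within maximum-norm distance $t$ of a curve whose coordinates are polynomials of degree at most $D$.

Let $I$ be a cube of side $H\ge t$. The part of that curve in the concentric triple of $I$ has at most $2dD+1$ components. Its length is at most $3dDH$, since each coordinate has at most $D$ monotone branches. Hence
\begin{equation}\label{tube}
 |(P\setminus Z)\cap I|\le CHt^{d-1}.
\end{equation}

Fix a smooth $\chi$ supported in $(0,1)^d$ and equal to $1$ on a set of measure at least $1-1/\Gamma$. For dyadic $H\le1$ and independent uniform signs $\zeta_I$, put
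$$
 f(x)=c_4H^s\sum_I\zeta_I\,\chi\Big(\frac{x-z_I}{H}\Big),
$$
where $I$ runs over all dyadic cubes of side $H$. For a small constant $c_4\le1$, we have $f\in\mathcal F^s$. We may assume $t<c_4$. Let $H$ be the least dyadic number with $c_4H^s>t$. Then $t\le H\le Ct^{1/s}$.

Independently of the signs, choose a piece $P$ with probability $|P|$, and draw $K$ independent uniform points $x_i$ in it. Each $x_i$ is uniform on $\X$. Since $K>D+1$, there is $a\ne0$, depending only on the points, with $\sum_ia_ig(\psi(x_i))=0$ for all polynomials $g$ of degree at most $D$. By (\ref{tube}), the probability that two of the points share a cube is at most
$$
 K|Z|+K^2\sum_{|P|>0}\frac1{|P|}\sum_I|(P\setminus Z)\cap I|^2\le\frac14+CnHt^{d-1}.
$$

Suppose this bound is at most $1/2$. Then, with probability at least $2^{-K-1}$, we have $a_i\zeta_I\ge0$ for every $i$, where $I$ is the cube containing $x_i$. The probability that some $x_i$ lies in $Z_f$, or where its bump differs from $1$, is at most $3K/\Gamma<2^{-K-1}$. So there is an outcome for which
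$$
 c_4H^s\sum_i|a_i|=\sum_ia_if(x_i)=\sum_ia_i(f-g_f)(x_i)\le t\sum_i|a_i| .
$$
This contradicts the choice of $H$. Hence $nHt^{d-1}\ge c$, which gives $\epsilon^{d-1+1/s}\ge c/n$, as required.

For Theorem \ref{T:one}(ii), put $J=\binom{d+r}{d}$. Suppose every monomial of degree at most $r$ has an approximant in $\mathcal S_{n,D}(\Psi)$ with $L^1$ error at most $\epsilon$. On a set of measure at least $1/2$, all $J$ errors are at most $2J\epsilon$. The knots of the approximants divide this set into at most $(Jn)^Q$ parts. On each part, every approximant agrees with an element of $\mathcal S_{1,D}(\Psi)$. Lemma \ref{L:local}, applied to the largest part, gives $\epsilon\ge cn^{-Qr}$.

\subsection{From Splines to Sigmoidal Networks}

The exponents in our lower bounds do not depend on $D$. This allows us to transfer them.

For $0<\varrho<1$, the function $\sigma$ is uniformly within $C\varrho$ of a piecewise polynomial of degree $D$ with $C\varrho^{-1/D}$ pieces. Indeed, constants suffice where $|t|\ge1/\varrho$. Divide each remaining interval on which $2^i\le1+|t|\le2^{i+1}$ into $\lceil\varrho^{-1/(D+1)}\rceil$ equal parts, and use Taylor polynomials and Assumption \ref{A:sigma}. There are $O(\log(2/\varrho))$ such intervals.

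Suppose a family of targets has worst-case $L^1$ distance at least $c_Dn^{-\gamma}$ from $\mathcal S_{n,D}(\Psi)$ for all $n$, $D$ and $\Psi$, where $\gamma>0$. Given $\delta>0$, take $\varrho=n^{-(B+\gamma+\delta+2)}$, and take $D$ so large that $\varrho^{-1/D}\le n^{\delta/\gamma}$. Replace $\sigma$ by its piecewise polynomial approximant in each neuron. Every element of $\mathcal N_{n,B}(\Psi)$ is then uniformly within $Cn^{-\gamma-\delta-1}$ of $\mathcal S_{n',D}(\Psi)$, where $n'\le Cn^{1+\delta/\gamma}$. The worst-case distance from $\mathcal N_{n,B}(\Psi)$ is therefore at least $cn^{-\gamma-\delta}$.

This completes Theorem \ref{T:one}. Applied to (\ref{goal}) with $\delta=\eta$, it completes Theorem \ref{T:main}. Theorem \ref{T:learn}(ii) follows, because the $L^2$ error of an estimator is at least the $L^1$ distance from the target to the class in which the estimator takes its values.

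\section{Conclusion}\label{S:end}

The saturation of CFN comes from its single distance. The number of features needed to reach the optimal order at smoothness $s$ is exactly (\ref{Qstar}), and that number is attained by a construction that runs in linear time.

Two questions remain open. The first is the exact exponent for $1<Q<Q^*$; we do not claim that our value of $\eta$ is sharp. The second concerns the form of the features. Like the distance (\ref{dist}), the features (\ref{feat}) depend on $n$ and are not sums of univariate functions in general. Our lower bounds cover Kolmogorov's additive inner functions, but we do not know the exact threshold when additivity is required.

\begin{thebibliography}{99}
\bibitem{LZZ} S. Lin, J. Zeng and X. Zhang, Constructive neural network learning, arXiv:1605.00079, 2016. Journal version: \emph{IEEE Trans. Cybern.}, 49 (2019), 221--232.
\bibitem{Kol} A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, \emph{Dokl. Akad. Nauk SSSR}, 114 (1957), 953--956.
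\bibitem{Chen} D. Chen, Degree of approximation by superpositions of a sigmoidal function, \emph{Approx. Theory Appl.}, 9 (1993), 17--28.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, \emph{Manuscripta Math.}, 63 (1989), 469--478.
\bibitem{MP} V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP neural networks, \emph{Neurocomputing}, 25 (1999), 81--91.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.
\bibitem{SH} J. Schmidt-Hieber, The Kolmogorov--Arnold representation theorem revisited, \emph{Neural Netw.}, 137 (2021), 119--126.
\bibitem{LS} M.-J. Lai and Z. Shen, The Kolmogorov superposition theorem can break the curse of dimensionality when approximating high dimensional functions, arXiv:2112.09963.
\bibitem{Song} L. Song, Z. Cheng, J. D. Toscano and L.-L. Wang, Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness, arXiv:2508.04392.
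\bibitem{Mh} H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, \emph{Neural Comput.}, 8 (1996), 164--177.
\bibitem{VH} A. G. Vitushkin and G. M. Henkin, Linear superpositions of functions, \emph{Russian Math. Surveys}, 22 (1967), 77--125.
\bibitem{Ni} Y. Ni, Y. Guo, J. Luo, W. Wu and L. Huang, Kolmogorov--Arnold networks: curse of dimensionality and structural bias, arXiv:2610.21480.
\bibitem{CL} V. Cavalier and D. Lehmann, Ordinary holomorphic webs of codimension one, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 11 (2012), 197--214.
\bibitem{DL} J.-P. Dufour and D. Lehmann, Rank of ordinary webs in codimension one: an effective method, arXiv:1703.03725.
\bibitem{Fl} H. Flanders, On spaces of linear transformations with bounded rank, \emph{J. London Math. Soc.}, 37 (1962), 10--16.
\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Springer, 2004.
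\bibitem{PTW} R. Panigrahy, K. Talwar and U. Wieder, Lower bounds on near neighbor search via metric expansion, in \emph{Proc. FOCS}, 2010.
\bibitem{La} K. G. Larsen, Higher cell probe lower bounds for evaluating polynomials, in \emph{Proc. FOCS}, 2012.
\bibitem{MR} J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, \emph{C. R. Math.}, 360 (2022), 1055--1063.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.
\end{thebibliography}

\end{document}
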